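# A short proof of the efficiency gain from information on covariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mao (2024) showed that a model for the covariate distribution can improve inference on an outcome, and obtained the efficient score as a limit of alternating projections. We observe that the successive scores, and the corrections between them, are generated by powers of one self-adjoint operator. The whole efficient score theorem follows in a few lines, with no appeal to an alternating projection theorem. A coupling argument identifies the joint tangent space. For the accompanying one-step estimator, we give a short proof of its expansion under a necessary and sufficient condition. Counterexamples show that two conditions used implicitly in the original proofs cannot be dropped.

**MSC2020 subject classifications:** Primary 62G35; secondary 62E20.

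**Keywords and phrases:** Alternating projections, augmented estimator, coupling, efficient score, tangent space.

## 1. Introduction

How much theory does it take to justify borrowing information from a covariate? Suppose we want the mean of blood pressure $Y$, and a registry supplies the distribution of body weight $X$. For any predictor $m(X)$, the sampling error in the average of $m$ is then observable and can be subtracted from the average of $Y$. This introduces no bias, and $m(X)=E(Y\mid X)$ gives the smallest variance. If the distribution of $Y$ is also restricted, the correction calls for a second one on the outcome side, which calls for a third, and so on.

Such problems were studied by Bickel, Ritov and Wellner (1991) for known marginals and by Peng and Schick (2009) for parametric ones. Mao (2024) allowed general marginal models. Theorem 1 of that paper describes the successive corrections and their limit. It is proved by a projection lemma, an induction treating odd and even steps separately, and the theorem of Halperin (1962). The last ingredient could be replaced by the two-subspace theorem of von Neumann (1949), which also has proofs through Kakutani's lemma (Netyanun and Solmon, 2006) and the spectral theorem (Ginat, 2018). Each of these would be a separate argument added to the induction.

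We use one observation for both purposes. At each step, one of the two marginal corrections is already zero. We may therefore subtract *both* at every step, so that the iteration repeats a single self-adjoint operator. Linearity gives the recursion for the corrections, and self-adjointness gives convergence.

The ingredients have a history. The operator is classical in the theory of two projections (Davis, 1958; Avron, Seiler and Simon, 1994), and the Cauchy criterion (5) below is von Neumann's device. The observation parallels the relation between two-block Jacobi and Gauss–Seidel iterations. Reich and Zalas (2023) give its spectral counterpart for starting points in one of the subspaces. Our contribution is the resulting proof of the statistical theorem.

We prove every assertion of Mao's Theorem 1 about the iteration with no added hypothesis. We also prove Theorem 2 of that paper, on the one-step estimator. Two qualifications are unavoidable. When both marginals are restricted, identifying the limiting space with the tangent space requires that marginal tangents be actual scores. The one-step expansion requires a tightness property that does not follow from the listed conditions. The original proofs use both properties, and Section 5 shows that the conclusions can fail without them.

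## 2. General theory

### 2.1. Set-up

Let $(Y,X)$ take values in a product of standard Borel spaces and have law $\mathbb P$. The joint model requires only that the marginals $\mathbb P_Y$ and $\mathbb P_X$ belong to models $\mathcal M_Y$ and $\mathcal M_X$. For an independent sample of size $n$, write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-\mathbb P)$. Let $L_2^0$ denote the centered elements of $L_2$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(\mathbb P)$.

A path $\mathbb Q_t$ through $\mathbb Q$ has *score* $g\in L_2^0(\mathbb Q)$ if $\mathbb Q_t=(1+tg)\mathbb Q+o(t)$ in total variation. This formalizes the differentiation of densities under the integral sign used by Mao (2024, §5.2). Quadratic mean differentiability is discussed in Section 5.2. A tangent space is the closed linear span of the scores in a model. Denote the marginal tangent spaces by $\mathcal H_Y$ and $\mathcal H_X$, with orthogonal projections $\Pi_Y$ and $\Pi_X$.

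The target $\theta_0\in\mathbb R^d$ solves $\mathbb P\psi_\theta=0$ for an estimating function $\psi_\theta(Y)$. As in Mao (2024), we take the components of $\psi=\psi_{\theta_0}$ to lie in $\mathcal H_Y$. The *efficient score* is the projection of $\psi$ onto the joint tangent space. Operators act component-wise, $v^{\otimes2}=vv^{\mathrm T}$, and symmetric matrices are ordered by nonnegative definiteness.

### 2.2. Joint tangent space and efficient score

Let $\mathcal U_X$ be the orthocomplement of $\mathcal H_X$ in $L_2^0(\mathbb P_X)$, and define $\mathcal U_Y$ likewise. Projecting first onto $L_2^0(\mathbb P_X)$ or $L_2^0(\mathbb P_Y)$ shows that the orthogonal projections of $L_2(\mathbb P)$ onto these spaces are

$$
R_Xf=(\mathcal I-\Pi_X)E(f-\mathbb Pf\mid X),\qquad
R_Yf=(\mathcal I-\Pi_Y)E(f-\mathbb Pf\mid Y), \tag{1}
$$

where $\mathcal I$ is the identity. Define

$$
\begin{aligned}
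\mathcal H&=\{g\in L_2^0(\mathbb P):R_Xg=R_Yg=0\}\\
&=\{g\in L_2^0(\mathbb P):E(g\mid X)\in\mathcal H_X,\ E(g\mid Y)\in\mathcal H_Y\}.
\end{aligned} \tag{2}
$$

The two constraints in (2) define the two spaces intersected in equation (1) of Mao (2024), so this is the space $\mathcal H$ of that paper. The following lemma is proved in Section 5.1.

**Lemma 1** (Tangent space). *The joint tangent space is contained in $\mathcal H$. It equals $\mathcal H$ if (i) $\mathcal M_Y$ is nonparametric, or (ii) every element of $\mathcal H_X$ and of $\mathcal H_Y$ is a score in its marginal model.*

Put $R_k=R_X$ for odd $k$ and $R_k=R_Y$ for even $k$. Starting from $\psi^{(0)}=\kappa^{(0)}=\psi$, define

$$
\psi^{(k)}=(\mathcal I-R_k)\psi^{(k-1)},\qquad
\kappa^{(k)}=R_k\kappa^{(k-1)}\qquad(k\ge1). \tag{3}
$$

By (1), these are the alternating projections and the corrections in equations (3) and (4) of Mao (2024).

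**Theorem 1** (Efficient score). *For every $k\ge1$,*

*(a) $\psi^{(k)}=\psi^{(k-1)}+(-1)^k\kappa^{(k)}$;*

*(b) $\mathbb P\{\psi^{(k)\otimes2}\}=\mathbb P\{\psi^{(k-1)\otimes2}\}-\mathbb P\{\kappa^{(k)\otimes2}\}$ and $\mathbb P\{\kappa^{(k+1)\otimes2}\}\le\mathbb P\{\kappa^{(k)\otimes2}\}$.*

*Moreover, $\psi^{(k)}$ converges in $L_2(\mathbb P)$ to the projection of $\psi$ onto $\mathcal H$. If $\mathcal M_Y$ is nonparametric, then $\psi^{(1)}$ is the efficient score.*

*Proof.* Replacing $\psi$ by $v^{\mathrm T}\psi$ for arbitrary $v\in\mathbb R^d$, we may assume $d=1$. Consider the self-adjoint operator

$$
D=\mathcal I-R_X-R_Y=\mathcal I-R_k-R_{k+1}.
$$

We have $R_k\psi^{(k)}=0$ for all $k\ge0$, the case $k=0$ holding because $\psi\in\mathcal H_Y$. We also have $R_k\kappa^{(k)}=\kappa^{(k)}$ for $k\ge1$. Thus $D\psi^{(k)}=\psi^{(k+1)}$ and $D\kappa^{(k)}=-\kappa^{(k+1)}$ in these respective ranges, that is,

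$$
\psi^{(k)}=D^k\psi,\qquad \kappa^{(k)}=(-D)^{k-1}\kappa^{(1)}. \tag{4}
$$

Applying $D^{k-1}$ to $\psi^{(1)}=\psi-\kappa^{(1)}$ gives (a). Part (b) is then Pythagoras' theorem for the two projections in (3).

By (4) and self-adjointness, $\langle\psi^{(l)},\psi^{(m)}\rangle=s_{l+m}$, where $s_j=\langle\psi,D^j\psi\rangle$. Since $\psi^{(k)}$ is a projection of $\psi^{(k-1)}$, we have $s_{2k-1}=s_{2k}=\|\psi^{(k)}\|^2$, which is nonincreasing. Hence $s_j$ converges, and

$$
\|\psi^{(l)}-\psi^{(m)}\|^2=s_{2l}-2s_{l+m}+s_{2m}\to0\qquad(l,m\to\infty). \tag{5}
$$

So $\psi^{(k)}$ has a limit, which lies in $\mathcal H$ because $R_k\psi^{(k)}=0$. Each $\psi-\psi^{(k)}$ belongs to $\mathcal U_X+\mathcal U_Y$ and is therefore orthogonal to $\mathcal H$. The limit is thus the projection of $\psi$ onto $\mathcal H$.

If $\mathcal M_Y$ is nonparametric, then $R_Y=0$, the sequence stops at $\psi^{(1)}$, and Lemma 1(i) applies. □

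### 2.3. Robust augmented estimation

Let $\xi$, in a metric space, index a working model for $Y$ given $X$. For $\eta=(\theta,\xi)$, let $\mu_\eta(X)$ be the conditional mean of $\psi_\theta$ under that model, and let $\hat{\mathbb E}\mu_\eta$ be an $\mathcal M_X$-efficient estimator of $\mathbb P\mu_\eta$. Given a preliminary estimator $\hat\eta=(\hat\theta_{\rm init},\hat\xi)$, the one-step estimator is any $\hat\theta$ satisfying

$$
\mathbb P_n\psi_{\hat\theta}-(\mathbb P_n-\hat{\mathbb E})\mu_{\hat\eta}=o_p(n^{-1/2}). \tag{6}
$$

Conditions (C1)–(C5) below are those of Mao (2024). Condition (C0) is invoked in §5.4 of that paper to obtain consistency.

- **(C0)** Any estimator $\tilde\theta$ with $\mathbb P_n\psi_{\tilde\theta}=o_p(1)$ is consistent. A uniform law of large numbers and a well-separated zero of $\mathbb P\psi_\theta$ suffice.
- **(C1)** $\hat\eta\to_p\eta_0=(\theta_0,\xi^*)$, where $\xi^*$ is the true parameter if the working model is correct.
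- **(C2)** The classes $\{\psi_\theta\}$ and $\{\mu_\eta\}$ are Donsker for $\theta$ near $\theta_0$ and $\eta$ in a neighborhood $\mathcal N$ of $\eta_0$.
- **(C3)** The maps $\theta\mapsto\psi_\theta$ and $\eta\mapsto\mu_\eta$ are $L_2(\mathbb P)$-continuous at $\theta_0$ and $\eta_0$.
- **(C4)** $n^{1/2}(\mathbb P_n-\hat{\mathbb E})\mu_\eta=\mathbb G_nR_X\mu_\eta+o_p(1)$ uniformly on $\mathcal N$.
- **(C5)** The map $\theta\mapsto\mathbb P\psi_\theta$ has a nonsingular derivative $V$ at $\theta_0$.

**Theorem 2** (One-step estimator). *Assume (C0)–(C5) and put $r_n=\mathbb G_n\Pi_X(\mu_{\hat\eta}-\mu_{\eta_0})$. Then*

$$
n^{1/2}(\hat\theta-\theta_0)=-V^{-1}\mathbb G_n(\psi-R_X\mu_{\eta_0})+o_p(1) \tag{7}
$$

*if and only if $r_n=o_p(1)$. In particular, (7) holds if the process in (C4) is asymptotically tight in $\ell^\infty(\mathcal N)$. Under a correct working model, the influence function in (7) is $-V^{-1}\psi^{(1)}$, which is efficient if $\mathcal M_Y$ is nonparametric.*

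*Proof.* We use the following fact (van der Vaart, 1998, Lemma 19.24): if $\hat f$ lies in a Donsker class with probability tending to one and $\|\hat f-f\|\to_p0$ for some $f\in L_2(\mathbb P)$, then $\mathbb G_n(\hat f-f)=o_p(1)$. Applied to $\mu_{\hat\eta}$, it turns (C4) into

$$
n^{1/2}(\mathbb P_n-\hat{\mathbb E})\mu_{\hat\eta}=\mathbb G_nR_X\mu_{\eta_0}-r_n+o_p(1). \tag{8}
$$

Either side of the claimed equivalence makes $\hat\theta$ consistent: (7) directly, and $r_n=o_p(1)$ through (6), (8) and (C0). Applying the same fact to $\psi_{\hat\theta}$ and using (C5), we can then write (6) as

$$
\{V+o_p(1)\}\,n^{1/2}(\hat\theta-\theta_0)+\mathbb G_n(\psi-R_X\mu_{\eta_0})+r_n=o_p(1).
$$

The middle term is $O_p(1)$ and $V$ is invertible, so the equivalence follows.

Asymptotic tightness, together with the finite-dimensional central limit theorem, makes $\{R_X\mu_\eta:\eta\in\mathcal N\}$ Donsker. As $R_X$ is a contraction, the fact applies to $R_X\mu_{\hat\eta}$ as well as to $\mu_{\hat\eta}$, and subtraction gives $r_n=o_p(1)$.

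Finally, a correct working model has $\mu_{\eta_0}=E(\psi\mid X)$. Then $R_X\mu_{\eta_0}=R_X\psi$ by (1), and Theorem 1 gives the last assertion. □

**Remark 1.** If (C4) is understood to include tightness, Theorem 2 contains Theorem 2 of Mao (2024). The original proof obtains $r_n=o_p(1)$ in its display (23) by an appeal to tightness, without details. Section 5.3 shows that the uniform remainder bound in (C4) is not enough.

## 3. Applications

The three covariate models of Mao (2024, §3) need no extra assumption. Let $\dot l$ be the score vector of the parametric part of $\mathcal M_X$, and write $Sf=\mathbb P(f\dot l^{\mathrm T})\{\mathbb P\dot l^{\otimes2}\}^{-1}\dot l$. The usual projections are:

| Covariate model | $\Pi_Xf$ |
|---|---|
| Parametric | $Sf$ |
| Parametric for $X_{\cdot1}$ given $X_{\cdot2}$ | $Sf+E(f\mid X_{\cdot2})-\mathbb Pf$ |
| Independent components | $\sum_{j=1}^p\{E(f\mid X_{\cdot j})-\mathbb Pf\}$ |

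**Proposition 1** (Negligible remainder). *If $\Pi_X$ has one of these forms, then (C1)–(C3) imply $r_n=o_p(1)$.*

*Proof.* Work component-wise with $\hat f=\mu_{\hat\eta}-\mu_{\eta_0}$, so that $\|\hat f\|\to_p0$. By the Cauchy–Schwarz inequality, $\mathbb G_nS\hat f=O_p(\|\hat f\|)$.

For a subvector $Z$ of $X$, fix a regular conditional distribution given $Z$. Then $\mathbb G_nE(f\mid Z)=E(\mathbb G_nf\mid Z_1,\ldots,Z_n)$. Let $\mathcal F_\delta$ consist of the differences $\mu_\eta-\mu_{\eta_0}$, $\eta\in\mathcal N$, of norm less than $\delta$. Jensen's inequality gives, in outer expectation,

$$
E^*\sup_{f\in\mathcal F_\delta}|\mathbb G_nE(f\mid Z)|\le E^*\sup_{f\in\mathcal F_\delta}|\mathbb G_nf|.
$$

For a Donsker class, the right side tends to zero along every $\delta=\delta_n\downarrow0$ (van der Vaart and Wellner, 1996, Corollary 2.3.12). Choose $\delta_n$ so that $\hat f\in\mathcal F_{\delta_n}$ with probability tending to one. □

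## 4. Discussions

The simplification lies in (4), which replaces the two-case induction and makes convergence a one-line computation. The proof of Theorem 1 uses only Pythagoras' theorem, monotone convergence of a real sequence and completeness of $L_2$. It depends on there being exactly two constraints, one of which $\psi$ already satisfies.

For Theorem 2 we claim no new method. The argument is the usual linearization of a Z-estimator, arranged to isolate the one term that needs separate attention. It concerns the one-step estimator only, and not the estimated higher-order corrections in §5.5 of Mao (2024).

## 5. Proofs and technical details

### 5.1. Proof of Lemma 1

Marginalization does not increase total variation, and the $X$-marginal of $(1+tg)\mathbb P$ is $\{1+tE(g\mid X)\}\mathbb P_X$. The same holds for $Y$, so every joint score lies in $\mathcal H$.

Conversely, let $g\in\mathcal H$, and suppose that $E(g\mid X)$ and $E(g\mid Y)$ are the scores of paths $\alpha_t$ in $\mathcal M_X$ and $\beta_t$ in $\mathcal M_Y$. Let $\mathbb Q_t$ be the probability measure proportional to $(1+tg)_+\mathbb P$. Since $(1+tg)_-\le t^2g^2$, this path has score $g$. Its marginals are therefore within $o(t)$ of $\alpha_t$ and $\beta_t$.

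Draw $(Y,X)$ from $\mathbb Q_t$. By maximal coupling, we can replace $X$ by $X'\sim\alpha_t$ with $\Pr(X'\ne X)=o(t)$. Explicitly, if $X\sim\alpha$, keep $X$ with probability $\{\mathrm d(\alpha\wedge\alpha_t)/\mathrm d\alpha\}(X)$, and otherwise redraw it from the normalized $(\alpha_t-\alpha)_+$. Replace $Y$ by $Y'\sim\beta_t$ in the same way. The law of $(Y',X')$ belongs to the joint model and is within $o(t)$ of $\mathbb Q_t$, so it has score $g$. This proves (ii).

Under (i), leave $Y$ unchanged. Then $g$ is a joint score whenever $E(g\mid X)$ is a score in $\mathcal M_X$. Such $g$ span a dense subspace of $\mathcal H=\{b:E(b\mid X)=0\}\oplus\mathcal H_X$. □

### 5.2. Limits of the tangent space formula

Some condition such as (ii) is needed. Let $X=Y$ have the uniform distribution $p_0$ on $\{1,2,3\}$, and put $u=(1,-1,0)$ and $w=(1,1,-2)$. Let $\mathcal M_X$ consist of two short segments centered at $p_0$ with directions $u$ and $w$. Let $\mathcal M_Y$ consist of two with directions $u+w$ and $u-w$. Then $\mathcal H=L_2^0(\mathbb P)$. But a joint score equals both of its conditional expectations, so it must be a score in both marginal models. The joint tangent space is therefore $\{0\}$.

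If scores are instead defined in quadratic mean, part (i) remains true. Marginal paths still have score $E(g\mid X)$ (Bickel et al., 1993, Proposition A.5.5). The paths $\mathbb P(\mathrm dy\mid x)\alpha_t(\mathrm dx)$ and $(1+tb)\mathbb P$, for bounded $b$ with $E(b\mid X)=0$, have scores spanning a dense subspace of $\mathcal H$. Thus Theorems 1 and 2 hold under either definition.

Part (ii), however, fails in quadratic mean. With the same $\mathbb P$, take $\mathcal M_X=\{p_0+su\}$ and $\mathcal M_Y=\{p_0+su+s^2w\}$ for small $|s|$, so that $\mathcal H$ is one-dimensional. A joint path with nonzero score has $s\sim ct$ in $\mathcal M_Y$ for some $c\ne0$. Comparing the marginal probabilities of the value 3 gives $\Pr_t(X\ne Y)\ge2s^2$. This is impossible, since quadratic mean differentiability allows only mass $o(t^2)$ on a $\mathbb P$-null set.

### 5.3. Failure of the one-step expansion without tightness

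Let $X=(N_2,N_3,\ldots)$, and let $\mathcal M_X$ make the $N_j$ independent Poisson variables with unknown means. Suppose the true means are 1. Then $\mathcal H_X$ is the closed span of the $N_j-1$, as is seen by conditioning a score on finitely many coordinates and passing to the limit. Let $Y\sim N(0,1)$ be independent of $X$, and take $\psi_\theta=Y-\theta$ and $\hat\theta_{\rm init}=\mathbb P_nY$.

Put $c_j=(\log j)^{-2/3}$. Use the working model $Y\mid X\sim N(m_\xi,1)$ with $\xi\in\{0,1/2,1/3,\ldots\}$, where

$$
m_0=0,\qquad m_{1/j}=c_jI(N_j=0).
$$

This model is correct with $\xi^*=0$. We have $\mu_\eta=m_\xi-\theta$ and $\Pi_Xm_{1/j}=-c_je^{-1}(N_j-1)$. Conditions (C0), (C3) and (C5) are immediate. Hoeffding's inequality gives, uniformly in $n$,

$$
\Pr\Big(\sup_{j>J}|\mathbb G_nm_{1/j}|>\varepsilon\Big)\le2\sum_{j>J}\exp\{-2\varepsilon^2(\log j)^{4/3}\}\to0\qquad(J\to\infty),
$$

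so (C2) holds.

Set $\hat{\mathbb E}\mu_\eta=\hat{\mathbb E}m_\xi-\theta$, with $\hat{\mathbb E}m_0=0$ and

$$
\hat{\mathbb E}m_{1/j}=
\begin{cases}
c_j\exp(-\mathbb P_nN_j),& j\le\log n,\\
c_je^{-1}(2-\mathbb P_nN_j),& j>\log n.
\end{cases}
$$

For each fixed $j$ this is eventually the maximum likelihood estimator, so it is efficient throughout $\mathcal M_X$. The remainder in (C4) vanishes for $j>\log n$. For the other indices, Taylor's theorem bounds it by $c_2n^{1/2}\sum_{j\le\log n}(\mathbb P_nN_j-1)^2$, which has mean $O(n^{-1/2}\log n)$. Hence (C4) holds.

Finally, let $\hat\jmath$ be the first $j>n$ for which $n\mathbb P_nN_j$ equals $k_j=\lceil n+n^{1/2}/c_j\rceil$. For fixed $n$, these events are independent across $j$. Their probabilities are at least $e^{-n}k_j^{-k_j}=j^{-o(1)}$ and so have infinite sum. By the Borel–Cantelli lemma, $\hat\jmath$ is finite almost surely, and $\hat\xi=1/\hat\jmath$ satisfies (C1).

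By construction $c_{\hat\jmath}\,\mathbb G_nN_{\hat\jmath}\to1$, so $r_n\to-e^{-1}$. Equations (6) and (8) now give

$$
n^{1/2}\hat\theta=\mathbb G_nY-e^{-1}+o_p(1),
$$

whereas (7) would give $\mathbb G_nY+o_p(1)$. Thus (C0)–(C5) alone do not imply (7), even under a correct working model.
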